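\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Detecting Interactions with Omitted Variables:\\ Minimax Rates in Gaussian Quadratic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
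When some explanatory variables are omitted from a regression, their interactions reappear in the principal Hessian matrix as interactions between the recorded variables. We determine how much data it takes to tell these from true interactions. The setting is a quadratic model with jointly normal variables and independent noise of unknown law, no smoother than the normal. The targets are the interactions between recorded variables that do not themselves interact with omitted ones. We extend the principal Hessian matrix to a rational function of a frequency, whose limit at infinity gives these interactions. Suppose that at most $r\ge1$ omitted variables occur in quadratic terms. Under boundedness and sparsity conditions, we prove that the minimax error from $n$ observations is of order $m^{-3/2}n^{-1/(4m+2)}$, where $m=\min(r,\lceil\log n\rceil)$, with constants free of $r$. The rate thus runs from $n^{-1/6}$ to $(\log n)^{-3/2}$. It holds for the largest error over all target pairs, and it does not involve the number $p$ of recorded variables when $\log(np)\le n^{1/3}$. For fixed $r$ and a given pair, the rate $n^{-1/2}$ returns if the nonzero eigenvalues of the omitted quadratic form stay away from zero.
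\end{abstract}

\section{Introduction}

An interaction found in a regression is usually attributed to the two variables in the product. This reading presumes that the relevant variables are all in the analysis, which often fails because some were never measured and others were screened out. Spurious interactions caused by missing terms have long been recognized; see \cite{LH1990} for moderated regression and \cite{dlC2019} for phantom epistasis in genetics.

There is now a substantial theory for detecting interactions among many recorded variables. \cite{TFD2019} and \cite{WJZ2021} estimate the principal Hessian matrix of \cite{Li1992} by a penalized matrix loss, without any hierarchy between main effects and interactions. \cite{YY2019} obtain minimax rates with and without a hierarchy. These results concern the conditional mean of the response given the variables in the analysis. That set can be a small part of the whole: the application in \cite{TFD2019} retains 1,000 of 12,704 genes.

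The conditional mean cannot show whether an interaction belongs to the recorded variables. Let $X_1,X_2,\zeta_1,\zeta_2,\varepsilon$ be independent standard normal variables, and suppose that $W_1=X_1+\zeta_1$ and $W_2=X_2+\zeta_2$ are omitted. The two models
\begin{equation}\label{eq:ex}
Y=X_1X_2+\varepsilon\qquad\text{and}\qquad Y=W_1W_2+\varepsilon
\end{equation}
both have $\EE(Y|X)=X_1X_2$, and hence the same principal Hessian matrix. In the second, $X_1$ and $X_2$ have no effect. We ask how many observations are needed to separate true interactions from such spurious ones, and how this depends on the number of omitted variables.

Several lines of work treat omitted variables without instruments. Main effects are not identified in the linear normal model \citep{DAmour2019}. Identification can be gained from heteroscedasticity \citep{Lewbel2012}, from nonlinearity in a measurement error model \citep{SH2013}, or from a non-probit link with one confounder \citep{KYW2022}. In high dimensions, spectral deconfounding \citep{CBM2020,NBS2026} handles omitted variables that enter the response linearly and affect many recorded variables. The sparse plus low-rank decomposition of \cite{CPW2012} also needs their influence to be spread out. In (\ref{eq:ex}) the omitted variables enter nonlinearly, and each is tied to a single recorded variable. We know of no published minimax rate for interactions in this situation.

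In this paper, we find the rate in the quadratic model with normal variables and independent noise of unknown law. We consider pairs of recorded variables that do not interact with omitted ones. The other recorded variables may do so, and hence the confounding need not be additive. Let $r\ge1$ bound the number of omitted variables in quadratic terms. Under the boundedness, noise and sparsity conditions of Section \ref{s4}, the minimax error over all these pairs is of order
\begin{equation}\label{eq:rate}
\rho_m=m^{-3/2}n^{-1/(4m+2)}\qquad\text{at}\quad m=\min(r,\lceil\log n\rceil),
\end{equation}
uniformly in $r$. So for fixed $r$, detecting an interaction of small size $\beta$ takes $n\asymp\beta^{-(4r+2)}$ observations in the worst case. With no bound on $r$ it takes $\log n\asymp\beta^{-2/3}$. We also show that the difficulty comes from weak omitted effects. A fixed number of strong ones, as in (\ref{eq:ex}), can be removed from a given pair at the rate $n^{-1/2}$.

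Our method reweights the observations by $e^{\ii tY}$. Covariance matrices with Fourier weights were used in independent component analysis by \cite{Yeredor2000} and \cite{GVX2014}. We invert them by the method of \cite{CLL2011}, followed by the bias correction of \cite{JG2015}. The lower bound matches moments, in the spirit of \cite{CL2011} and \cite{WY2020}. For fixed $r$, the exponent in (\ref{eq:rate}) is that of a finite mixture with $r+1$ components \citep{HK2018,WY2020}, and the true interaction acts as an additional atom at zero.

Section \ref{s2} defines the tilted principal Hessian matrix and its estimator. Section \ref{s3} extrapolates it to obtain the interactions. The theoretical results are stated in Section \ref{s4} and proved in the Appendix.

\section{Methods}\label{s2}

\subsection{Tilted Principal Hessian Matrix}

Let $X\in\RR^p$ be recorded and $W\in\RR^r$ be omitted. With $Z=(X^\T,W^\T)^\T$, the model is
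\begin{equation}\label{eq:model}
Y=\theta^\T Z+\tfrac12Z^\T HZ+\varepsilon,\qquad Z\sim N(0,\Theta^{-1}),\qquad
H=\begin{pmatrix}B&H_{XW}\\H_{WX}&H_{WW}\end{pmatrix}.
\end{equation}
Here $H$ is symmetric, and $\varepsilon$ is integrable and independent of $Z$. Its mean serves as the intercept. We observe $n$ independent copies $(y_\nu,x_\nu)$ of $(Y,X)$ and wish to estimate $B=(b_{jk})$. Further omitted normal variables with main effects only need not be counted in $r$, because their projection on $Z$ can be absorbed in $\theta^\T Z$ and the remainder in $\varepsilon$.

We call a recorded variable \emph{closed} if its row of $H_{XW}$ is zero, that is, if everything it interacts with is recorded. It may still be correlated with $W$. Let $\cI$ be the set of closed indices. We estimate $b_{jk}$ for $j,k\in\cI$, and this restriction cannot be dropped for either index. Indeed, $Y=X_1W+\varepsilon$ with $W=X_2+\zeta$ and $Y=X_1X_2+X_1W+\varepsilon$ with $W=\zeta$ give the same data but different values of $b_{12}$.

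Write $\phi(t)=\EE e^{\ii tY}$. Whenever $\phi(t)\ne0$, define the complex symmetric matrix
\begin{equation}\label{eq:tilt}
\Sigma_t=\frac{\EE(e^{\ii tY}XX^\T)}{\phi(t)}-\frac{\EE(e^{\ii tY}X)\,\EE(e^{\ii tY}X)^\T}{\phi(t)^2}.
\end{equation}
Transposes are taken without conjugation. The \emph{tilted principal Hessian matrix} at frequency $t>0$ is
\[
\Psi(t)=\{\psi_{jk}(t)\}=\frac{\Omega_0-\Omega_t}{\ii t},\qquad \Omega_t=\Sigma_t^{-1}.
\]
It depends only on the law of the recorded data. Let $c_1,\dots,c_r$ be the eigenvalues of $\Theta_{WW}^{-1/2}H_{WW}\Theta_{WW}^{-1/2}$, which measure the strength of the omitted quadratic effects.

\begin{proposition}\label{prop:1}
Under model (\ref{eq:model}), $\Sigma_t$ is invertible whenever $\phi(t)\neq0$, and the following hold.
\begin{enumerate}
\item[(a)] As $t\to0$, $\Psi(t)$ tends to the principal Hessian matrix $\Sigma_0^{-1}\EE\{(Y-\EE Y)XX^\T\}\Sigma_0^{-1}$.
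\item[(b)] There are vectors $g_j\in\RR^r$ with $\|g_j\|_2^2\le\Theta_{jj}$ such that, for $j,k\in\cI$,
\begin{equation}\label{eq:rational}
\psi_{jk}(t)=b_{jk}+\sum_{l=1}^r\frac{g_{jl}g_{kl}\,c_l}{1-\ii tc_l}.
\end{equation}
\item[(c)] For $j,k\in\cI$, $|\psi_{jk}(t)-b_{jk}|^2\le t^{-1}\Theta_{kk}\im\psi_{jj}(t)$.
\end{enumerate}
\end{proposition}

A true interaction is therefore constant in the frequency, and a spurious one decays. In (\ref{eq:ex}), the first model has $\psi_{12}(t)=1$ and the second has $\psi_{12}(t)=1/(1+t^2)$. Part (c) shows that the imaginary part of the diagonal marks the variables whose entries need correcting.

\subsection{Sparse Estimation of $\Psi(t)$}

Let $S_t$ be (\ref{eq:tilt}) with sample averages in place of expectations. Let the $j$th column of $\widehat\Omega_t$ solve the convex program
\begin{equation}\label{eq:clime}
\min\{\|\omega\|_1:\ \omega\in\mathbb{C}^p,\ \|S_t\omega-e_j\|_\infty\le\lambda\},
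\end{equation}
where $\|\cdot\|_\infty$ is the largest modulus of an entry. We then set
\begin{equation}\label{eq:est}
\widetilde\Omega_t=\widehat\Omega_t+\widehat\Omega_t^\T-\widehat\Omega_t^\T S_t\widehat\Omega_t,\qquad
\widehat\Psi(t)=\frac{\widetilde\Omega_0-\widetilde\Omega_t}{\ii t}.
\end{equation}
If $S_t$ is undefined or (\ref{eq:clime}) is infeasible, we put $\widetilde\Omega_t=0$. The main effects and the noise law are never estimated.

\section{Algorithm}\label{s3}

It remains to extrapolate $\widehat\Psi(t)$ to $t=\infty$. Only moderate frequencies are usable, since $\phi(t)$ may decay like $e^{-ct^2}$. For an integer $L\ge1$ and $T\ge1$, define frequencies and weights by
\begin{equation}\label{eq:nodes}
t_h=T\Big(1+\frac hL\Big),\qquad
w_h=\frac{t_h}{t_0+\dots+t_L}\prod_{h'\ne h}\frac{t_h+t_{h'}}{t_h-t_{h'}}\qquad(h=0,\dots,L).
\end{equation}
Guided by (\ref{eq:rational}), let $\cR(d,A)$ be the family of functions
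\[
F(t)=b+\sum_{l=1}^d\frac{a_lc_l}{1-\ii tc_l},\qquad b,a_l,c_l\in\RR,\quad\sum_l|a_l|\le A,
\]
so that $b=F(\infty)$. To \emph{fit} a family to the pair $(j,k)$ means to choose a member $F$ that brings $\max_h|F(t_h)-\widehat\psi_{jk}(t_h)|$ within $1/n$ of its infimum. Choosing from a countable dense subfamily makes the fit measurable.

Algorithm \ref{alg:1} returns an estimator $\widehat B^{(m)}$ for each order $1\le m\le m_*$, where $m_*=\lfloor c_0\log n\rfloor$. It uses the bounds $K$ and $s$ of Section \ref{s4}, and the tuning parameters
\begin{equation}\label{eq:tune}
\ell_n=\log(np),\qquad\Lambda=e^{C_1m},\qquad\lambda=\Lambda^2\sqrt{3s\ell_n/n},\qquad\tau=\Lambda^6\sqrt{\ell_n/n}.
\end{equation}
We first take $C_1$ sufficiently large and then $c_0\in(0,1)$ sufficiently small, both depending only on $K$. The set $\cI$ is not an input.

\begin{algorithm}
\caption{Estimating the Interactions at Order $m$}\label{alg:1}
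\begin{algorithmic}[1]
\STATE Set $L=2m$ and $T=\sqrt m$. Compute $\widehat\Psi(t_0),\dots,\widehat\Psi(t_L)$ by (\ref{eq:est}).
\IF{$m<m_*$}
\STATE Set $\widehat J=\{j:\im\widehat\psi_{jj}(t_0)>\tau\}$.
\STATE For $j,k\in\widehat J$, fit $F\in\cR(m,K)$ to $(j,k)$ and set $\widehat b_{jk}=F(\infty)$.
\STATE For all other pairs, set $\widehat b_{jk}=\re\widehat\psi_{jk}(t_0)$.
\ELSE
\STATE For all pairs, set $\widehat b_{jk}=\re\sum_hw_h\widehat\psi_{jk}(t_h)$.
\ENDIF
\STATE Truncate each $\widehat b_{jk}$ to $[-K,K]$ and return $\widehat B^{(m)}=(\widehat b_{jk})$.
\end{algorithmic}
\end{algorithm}

The fit is not convex, but it has only $2m+1$ real unknowns, whatever the value of $p$. At order $m_*$, which is valid for every $r$, only convex programs are solved.

\section{Theoretical Analysis}\label{s4}

\subsection{Non-asymptotic Results}

Fix $K\ge4$. We impose the following conditions.

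\begin{condition}\label{con:1}
The eigenvalues of $\Theta$ lie in $[1/K,K]$, $\|\theta\|_2\le K$ and $\|H\|_F\le K$. The noise satisfies $|\EE e^{\ii t\varepsilon}|\ge e^{-Kt^2}$ for all $t$.
\end{condition}

\begin{condition}\label{con:2}
Each row of $\Theta_{XX}$ and of $B$ has at most $s$ nonzero entries. The set $J$ of indices $j$ for which row $j$ of $\Theta_{XW}$ or of $H_{XW}$ is nonzero satisfies $|J|\le\min(s,Kr)$.
\end{condition}

Condition \ref{con:1} allows dense main effects and, for example, normal or Laplace noise. Condition \ref{con:2} holds automatically with $s=p$ when $p\le K$. In high dimensions it asks for a sparse precision matrix, which \cite{TFD2019} do not need when nothing is omitted.

Let $\cP_r$ be the class of models (\ref{eq:model}) with at most $r$ omitted variables that satisfy both conditions. All results below assume
\begin{equation}\label{eq:growth}
2\le s\le p,\qquad\ell_n\le n^{1/3},\qquad s^{5/2}\ell_n\le n^{1/2},\qquad n\ge n_0(K).
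\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$.

The first lemma controls the sampling error at the frequencies used.

\begin{lemma}\label{la:1}
Take any model in $\cP_r$ and $1\le m\le m_*$. With the frequencies of Algorithm \ref{alg:1}, put $\epsilon_{jk}=\max_h|\widehat\psi_{jk}(t_h)-\psi_{jk}(t_h)|$. There is an event $\cE_m$ of probability at least $1-1/n$ on which $\max_{j,k}\epsilon_{jk}\le\tau$. Moreover, $\EE(\epsilon_{jk}1_{\cE_m})\le C^mn^{-1/2}$ for each pair $(j,k)$.
\end{lemma}

The second lemma bounds the error of extrapolation. It needs no separation between the poles.

\begin{lemma}\label{la:2}
Let $t_h,w_h$ be given by (\ref{eq:nodes}). Let $F\in\cR(d,A)$ and $\epsilon=\max_h|F(t_h)|$.
\begin{enumerate}
\item[(a)] For every $d$, $|\sum_hw_hF(t_h)-F(\infty)|\le A/(LT)$. Also $\sum_h|w_h|\le(8e)^L$.
\item[(b)] If $d\le L$, then $|F(\infty)|\le A/(zLT)+(32e^2z)^L\epsilon$ for every $z\ge2$.
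\item[(c)] If $d\le L$ and each nonzero $c_l$ has $|c_l|\ge\gamma$, where $0<\gamma\le1$, then $|F(\infty)|\le(6e/\gamma)^L\epsilon$.
\end{enumerate}
\end{lemma}

The third lemma shows how closely omitted variables can imitate an interaction.

\begin{lemma}\label{la:3}
Let $m\ge1$, $0<\eta\le1/(24\sqrt m)$ and $0<\beta\le\eta/(2m)$. There are two models in $\cP_m$, both with $H_{XW}=0$ and $\min_l|c_l|\ge\eta/(2m)$, such that the first has $b_{12}=\beta/2$ and the second has $B=0$. Their laws $P_+$ and $P_-$ of $(Y,X)$ satisfy
\[
\chi^2(P_+\|P_-)\le\beta^2(C_*\eta\sqrt m)^{4m},
\]
where $C_*\ge24$ is an absolute constant.
\end{lemma}

\subsection{Minimax Rates}

We use the loss $\cL(\widehat B)=\max_{j,k\in\cI}|\widehat b_{jk}-b_{jk}|$. Recall $\rho_m$ from (\ref{eq:rate}), and put $m_r=\min(r,m_*)$.

\begin{theorem}\label{tm:1}
Assume (\ref{eq:growth}). For every $r\ge1$ and every model in $\cP_r$,
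\[
\EE\max_{m_r\le m\le m_*}\frac{\cL(\widehat B^{(m)})}{\rho_m}\le C.
\]
\end{theorem}

Our main result is that the estimator of order $m_r$ cannot be improved in either $n$ or $r$.

\begin{theorem}\label{tm:2}
Assume (\ref{eq:growth}). Let $r\ge1$ and $m=\min(r,\lceil\log n\rceil)$. Then
\[
c\,m^{-3/2}n^{-1/(4m+2)}\le\inf_{\widehat B}\sup_{\cP_r}\EE\cL(\widehat B)\le C\,m^{-3/2}n^{-1/(4m+2)}.
\]
Furthermore, among the models in $\cP_r$ with $H_{XW}=0$, every test of $B=0$ against $b_{12}\ge c\rho_m$ has worst-case error probabilities summing to at least $1/2$.
\end{theorem}

Although the loss is a maximum over as many as $p^2$ entries, no factor $\log p$ appears. When $r$ is small, only the entries in $J\times J$ are extrapolated, and the cost of finding them is no larger than the cost of extrapolation.

Theorem \ref{tm:2} also gives the order of the signal strength needed for detection. If the nonzero $b_{jk}$ with $j,k\in\cI$ all exceed $A\rho_m$ in absolute value, then by Markov's inequality, thresholding $\widehat B^{(m_r)}$ at $A\rho_m/2$ recovers the support on $\cI\times\cI$ with probability at least $1-C/A$.

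The value of $r$ need not be known. Fix $A>0$. For each pair, take the smallest $m$ for which the intervals $\widehat b_{jk}^{(m')}\pm A\rho_{m'}$, $m\le m'\le m_*$, have a common point, and let $\check b_{jk}$ be the midpoint of their intersection. This is a version of Lepski's rule.

\begin{corollary}\label{cor:1}
Assume (\ref{eq:growth}). For every $r\ge1$ and every model in $\cP_r$, we have $\cL(\check B)\le2A\rho_{m_r}$ with probability at least $1-C/A$.
\end{corollary}

Finally, we show that the slow rates are due to weak omitted effects. Let $\cP_{r,\gamma}$ consist of the models in $\cP_r$ with $1,2\in\cI$ in which each $c_l$ is either zero or at least $\gamma$ in absolute value.

\begin{theorem}\label{tm:3}
Fix $r\ge1$, and assume (\ref{eq:growth}) with $n\ge n_0(K,r)$. For $0<\gamma\le1/(48r^{3/2})$,
\[
\inf_{\widehat b}\sup_{\cP_{r,\gamma}}\EE|\widehat b-b_{12}|\asymp\min\big\{\gamma^{-2r}n^{-1/2},\ n^{-1/(4r+2)}\big\},
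\]
with constants depending only on $K$ and $r$.
\end{theorem}

The lower bounds use the fact that the noise law is unknown. If the noise is known to be normal, our upper bounds still apply, but we have not shown that they are sharp.

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:1}}

Put $\Theta_t=\Theta-\ii tH$. For complex $x$ we have $\re(\bar x^\T\Theta_tx)=\bar x^\T\Theta x$. Hence $\Theta_t$ and its principal submatrices are invertible, and their inverses have operator norm at most $\|\Theta^{-1}\|$. The Gaussian integral gives, for $u\in\RR^{p+r}$,
\[
\EE e^{\ii tY+u^\T Z}=\phi(t)\exp\big(\tfrac12u^\T\Theta_t^{-1}u+\ii t\,u^\T\Theta_t^{-1}\theta\big).
\]
Differentiating twice at $u=0$ shows that $\Sigma_t=(\Theta_t^{-1})_{XX}$. By block inversion,
\begin{equation}\label{eq:schur}
\Omega_t=\Theta_{XX}-\ii tB-(\Theta_{XW}-\ii tH_{XW})(\Theta_{WW}-\ii tH_{WW})^{-1}(\Theta_{WX}-\ii tH_{WX}).
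\end{equation}

For (a), write $\Psi(t)=\Omega_t\{(\Sigma_t-\Sigma_0)/(\ii t)\}\Omega_0$. Expanding (\ref{eq:tilt}) gives $\Sigma_t=\Sigma_0+\ii t\,\EE\{(Y-\EE Y)XX^\T\}+o(t)$, and the claim follows.

For (b), write $\Theta_{WW}^{-1/2}H_{WW}\Theta_{WW}^{-1/2}=O\,\mathrm{diag}(c_l)\,O^\T$ with $O$ orthogonal, and set $g_j=O^\T\Theta_{WW}^{-1/2}\Theta_{Wj}$. Since $\Theta$ is positive definite, $\|g_j\|_2^2=\Theta_{jW}\Theta_{WW}^{-1}\Theta_{Wj}\le\Theta_{jj}$. For $j,k\in\cI$, (\ref{eq:schur}) reads
\[
(\Omega_t)_{jk}=\Theta_{jk}-\ii tb_{jk}-\sum_l\frac{g_{jl}g_{kl}}{1-\ii tc_l},
\]
which gives (\ref{eq:rational}). Part (c) follows from the Cauchy--Schwarz inequality, because $\im\psi_{jj}(t)=t\sum_lg_{jl}^2c_l^2/(1+t^2c_l^2)$. \qed

\subsection*{Proof of Lemma \ref{la:1}}

Throughout, $t$ ranges over $\{0,t_0,\dots,t_L\}\subset[0,2\sqrt m]$.

\emph{Population bounds.} In suitable independent standard normal coordinates $\zeta_l$, we have $Y-\varepsilon=\sum_l(\alpha_l\zeta_l+\mu_l\zeta_l^2/2)$ with $\sum_l(\alpha_l^2+\mu_l^2)\le C$. The characteristic function of the $l$th term has modulus
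\[
(1+t^2\mu_l^2)^{-1/4}\exp\Big\{-\frac{t^2\alpha_l^2}{2(1+t^2\mu_l^2)}\Big\}\ge\exp\{-t^2(\mu_l^2/4+\alpha_l^2/2)\}.
\]
Thus $|\phi(t)|\ge e^{-Cm}$. By (\ref{eq:schur}), $\|\Omega_t\|\le C(1+t^2)\le\Lambda$. The last term of (\ref{eq:schur}) is supported on $J\times J$. So each column $\omega_j$ of $\Omega_t$ has at most $3s$ nonzero entries, and $\|\omega_j\|_1\le M:=\sqrt{3s}\,\Lambda$.

\emph{Concentration.} Let $D_t=S_t-\Sigma_t$, and let $a,b$ be fixed complex unit vectors. The products of $e^{\ii tY}$ with $1$, $a^\T X$, $b^\T X$ and $(a^\T X)(b^\T X)$ have sub-exponential norms at most $C$. Let $1\le u\le\ell_n$. By Bernstein's inequality, with probability at least $1-16e^{-2u}$ their four sample averages are within $C\sqrt{u/n}$ of their means. For small $c_0$ this is at most $|\phi(t)|/2$, because $\sqrt{\ell_n/n}\le n^{-1/3}$. Substituting in (\ref{eq:tilt}) then gives $|a^\T D_tb|\le C|\phi(t)|^{-3}\sqrt{u/n}$. Hence, for large $C_1$,
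\begin{equation}\label{eq:tail}
\PP\big(|a^\T D_tb|>\Lambda\sqrt{u/n}\big)\le16e^{-2u}\qquad(1\le u\le\ell_n).
\end{equation}
Put $\delta=\Lambda\sqrt{\ell_n/n}$. Let $\cE_m$ be the event that $\|D_t\|_\infty\le\delta$ and $\|\Omega_tD_t\Omega_t\|_\infty\le\Lambda^2\delta$ for all $t$. A union bound gives $\PP(\cE_m^c)\le64(m+1)/n^2\le1/n$. Integrating (\ref{eq:tail}) gives
\begin{equation}\label{eq:mean}
\EE\big\{|(\Omega_tD_t\Omega_t)_{jk}|1_{\cE_m}\big\}\le C\Lambda^3n^{-1/2}.
\end{equation}

\emph{Inversion.} On $\cE_m$, the column $\omega_j$ is feasible in (\ref{eq:clime}), since $\lambda=M\delta$. So $\|\widehat\omega_j\|_1\le\|\omega_j\|_1\le M$. Let $\Delta=\widehat\Omega_t-\Omega_t$, with columns $\Delta_j$. Then
\[
\|\Sigma_t\Delta_j\|_\infty\le\|S_t\widehat\omega_j-e_j\|_\infty+\|D_t\widehat\omega_j\|_\infty\le2M\delta,
\]
and multiplying by $\Omega_t$ gives $\|\Delta_j\|_\infty\le2M^2\delta$. Because $\|\widehat\omega_j\|_1\le\|\omega_j\|_1$, at least half of the $\ell_1$-norm of $\Delta_j$ lies on the support of $\omega_j$. Therefore $\|\Delta_j\|_1\le12sM^2\delta$. Expanding (\ref{eq:est}),
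\[
\widetilde\Omega_t-\Omega_t+\Omega_tD_t\Omega_t=-\Delta^\T\Sigma_t\Delta-\Delta^\T D_t\widehat\Omega_t-\Omega_tD_t\Delta.
\]
Each entry on the right is at most $48sM^3\delta^2\le250\Lambda^5n^{-1/2}$ in modulus, by (\ref{eq:growth}). As $t_h\ge1$, the definition of $\cE_m$ now gives the first claim for large $C_1$. Summing (\ref{eq:mean}) over the frequencies gives the second. The constant in the second claim does not depend on $c_0$. \qed

\subsection*{Proof of Lemma \ref{la:2}}

The frequencies are equally spaced, so
\begin{equation}\label{eq:lag}
\sum_{h=0}^L\prod_{h'\ne h}|t_h-t_{h'}|^{-1}=\frac{(2L/T)^L}{L!}\le(2e/T)^L.
\end{equation}

(a) Consider the rational function
\[
f(x)=\frac{1}{2\ii x\sum_ht_h}\Big(\prod_h\frac{1+\ii t_hx}{1-\ii t_hx}-1\Big).
\]
It vanishes at infinity, satisfies $f(0)=1$, and has simple poles at the points $1/(\ii t_h)$. Its partial fraction expansion is $f(x)=\sum_hw_h/(1-\ii t_hx)$. In particular $\sum_hw_h=1$, and
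\[
\sum_hw_hF(t_h)-F(\infty)=\sum_la_lc_lf(c_l).
\]
For real $x$ the product in $f$ has modulus one, so $|xf(x)|\le1/\sum_ht_h\le1/(LT)$. This proves the first bound. The second follows from (\ref{eq:lag}) and $t_h+t_{h'}\le4T$.

(b) Write $F=P/Q$, where $Q(t)=\prod_l(1-\ii tc_l)$ and $P$ is a polynomial of degree at most $L$. Since $|Q|$ is nondecreasing on $[0,\infty)$, we have $|P(t_h)|\le\epsilon|Q(2T)|$. For $t\in[zT,2zT]$, Lagrange interpolation and (\ref{eq:lag}) give
\[
|P(t)|\le(4ez)^L\epsilon|Q(2T)|\le(4ez)^L\epsilon|Q(t)|.
\]
So $|F|\le(4ez)^L\epsilon$ on that interval. Now apply (a) with $zT$ in place of $T$.

(c) Delete the terms with $c_l=0$, and add terms with $a_l=0$ and $c_l=1$ until there are $L$ terms. Then $F(\infty)$ is the ratio of the coefficients of $t^L$ in $P$ and $Q$. By Lagrange interpolation and (\ref{eq:lag}),
\[
|F(\infty)|\le\epsilon(2e/T)^L\prod_l(2T+1/|c_l|)\le(6e/\gamma)^L\epsilon.
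\]
This completes the proof. \qed

\subsection*{Proof of Lemma \ref{la:3}}

\emph{Choice of poles and weights.} Take the rescaled Chebyshev polynomial
\[
\Pi(x)=\cos\{2m\arcsin(x/\eta)\}=\prod_{l=1}^{2m}(1-x/c_l).
\]
Its zeros are simple and symmetric about zero, with $\eta/(2m)\le\eta\sin\{\pi/(4m)\}\le|c_l|\le\eta$. Differentiation gives $|\Pi'(c_l)|\ge2m/\eta$ and $\sum_lc_l^{-2}=-\Pi''(0)=4m^2/\eta^2$. Set $a_l=\beta/\{c_l^2\Pi'(c_l)\}$, so that $\sum_l|a_l|\le2m\beta/\eta\le1$. The signs of the $a_l$ alternate along the zeros. Hence $I_+=\{l:a_l>0\}$ and $I_-=\{l:a_l<0\}$ each have $m$ elements.

Partial fractions give $1/\Pi(x)-1=\sum_lx/\{c_l\Pi'(c_l)(x-c_l)\}$. At $x=1/(\ii t)$ this becomes
\begin{equation}\label{eq:F}
F(t):=\beta+\sum_{l=1}^{2m}\frac{a_lc_l}{1-\ii tc_l}=\beta\prod_{l=1}^{2m}\frac{-\ii tc_l}{1-\ii tc_l}.
\end{equation}

\emph{The two models.} Let $X\sim N(0,I_p)$ and $V=(X_1+X_2)/\sqrt2$. Let $\zeta_1,\dots,\zeta_{2m},\varepsilon_1$ be standard normal and let $\varepsilon_2$ have density $e^{-|y|}/2$, all independent of each other and of $X$. Put $W_l=|a_l|^{1/2}V+\zeta_l$, $\beta_+=\beta$ and $\beta_-=0$. Under $P_\pm$, let
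\[
Y=U_\pm+\varepsilon_1+\varepsilon_2,\qquad
U_\pm=\tfrac12\beta_\pm V^2+\tfrac12\sum_{l\in I_\pm}c_lW_l^2+\tfrac12\sum_{l\in I_\mp}c_l\zeta_l^2.
\]
The omitted variables are the $W_l$ with $l\in I_\pm$, and the last sum is part of the noise.

The linear map from $(X,\zeta)$ to $(X,W)$ and its inverse have norm at most 2, so the eigenvalues of $\Theta$ lie in $[1/4,4]$. Also $\|H\|_F^2\le\beta^2+m\eta^2\le1$, and the characteristic function of the noise has modulus at least $e^{-2t^2}$. Finally, $\Theta_{WW}=I$, $J=\{1,2\}$, and the rows of $\Theta_{XX}$ and $B$ have at most two nonzero entries. Thus both models belong to $\cP_m$ and have the stated coefficients.

\emph{Their distance.} For complex $t$ with $|\im t|\le1$, we have $|1-\ii tc_l|\ge1/2$ and
\begin{equation}\label{eq:cf}
\EE(e^{\ii tU_\pm}|V=v)=\exp\{\tfrac12\ii tv^2\psi_\pm(t)\}\prod_{l=1}^{2m}(1-\ii tc_l)^{-1/2},
\end{equation}
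where $\psi_\pm(t)=\beta_\pm+\sum_{l\in I_\pm}|a_l|c_l/(1-\ii tc_l)$. Note that $\psi_+-\psi_-=F$ and $|\psi_\pm|\le3\eta$. For real $|u|\le1$, symmetry of the zeros gives
\[
\prod_l(1-uc_l)^{-1/2}=\prod_{c_l>0}(1-u^2c_l^2)^{-1/2}\le e^{m\eta^2}\le e.
\]
Consequently $\EE(e^{uU_\pm}|V=v)\le G(v):=e^{1+2\eta v^2}$, and (\ref{eq:cf}) is at most $G(v)$ in modulus.

Let $f_\pm$ be the conditional densities of $Y$ given $V=v$, and let $\varphi_\pm$ be their characteristic functions. By Jensen's inequality, $\EE(|U_-|\mid V=v)\le\log\{2G(v)\}$. A second application gives
\[
f_-(y)=\tfrac12\EE\big(e^{-|y-U_--\varepsilon_1|}\mid V=v\big)\ge\frac{e^{-|y|}}{4eG(v)}.
\]
Now let $t=x\pm\ii/2$ with $x$ real. We use (\ref{eq:F}), (\ref{eq:cf}), the bound $|1+t^2|\ge|t|$, and the inequality $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. Together they give
\[
|\varphi_+(t)-\varphi_-(t)|\le\frac{|e^{-t^2/2}|}{|1+t^2|}\,G(v)\,\frac{|t|v^2|F(t)|}2\le G(v)v^2\beta(2\eta|t|)^{2m}e^{-x^2/2}.
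\]
Applying Plancherel's identity to $(f_+-f_-)(y)e^{\pm y/2}$, we obtain
\begin{align*}
\int\frac{(f_+-f_-)^2}{f_-}\,dy&\le4eG(v)\int(f_+-f_-)^2(e^y+e^{-y})\,dy\\
&\le4eG(v)^3v^4\beta^2(2\eta)^{4m}\int(x^2+\tfrac14)^{2m}e^{-x^2}dx.
\end{align*}
The last integral is at most $(Cm)^{2m}$ for an absolute $C$. Since $6\eta\le1/4$, $\EE\{G(V)^3V^4\}$ is bounded by an absolute constant. In both models $X$ has the same law, and $Y$ depends on $X$ only through $V$. Averaging over $V$ therefore proves the lemma. \qed

\subsection*{Proof of Theorem \ref{tm:1} and Corollary \ref{cor:1}}

Fix $m_r\le m\le m_*$ and $j,k\in\cI$, and work on $\cE_m$. By Proposition \ref{prop:1}(b) and the Cauchy--Schwarz inequality, $\psi_{jk}\in\cR(r,K)$. The final truncation cannot increase the error, as $|b_{jk}|\le K$. There are three cases.

\emph{The order is $m_*$.} Lemmas \ref{la:1} and \ref{la:2}(a) bound the error by $K/(2m^{3/2})+(8e)^{2m}\tau$. For small $c_0$ the second term is at most $n^{-1/6}$. Since $n^{-1/(4m_*+2)}\ge c$, the error is at most $C\rho_m$.

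\emph{The order is below $m_*$ and one index is outside $\widehat J$.} Say $j\notin\widehat J$. Then $\im\psi_{jj}(t_0)\le2\tau$, and Proposition \ref{prop:1}(c) gives
\[
|\widehat b_{jk}-b_{jk}|\le\tau+\sqrt{2K\tau}\le C\Lambda^3n^{-1/6}.
\]
For $m=1$ this is at most $C\rho_1$. For $m\ge2$ we have $\rho_m\ge m^{-3/2}n^{-1/10}$, and $\Lambda^3m^{3/2}\le n^{1/15}$ for small $c_0$. So the error is again at most $C\rho_m$.

\emph{The order is below $m_*$ and $j,k\in\widehat J$.} Here $r\le m$. By (\ref{eq:schur}), the diagonal entries of $\Psi(t)$ outside $J$ are real, so $\widehat J\subset J$. The fitted function minus $\psi_{jk}$ lies in $\cR(2m,2K)$, and it has modulus at most $2\epsilon_{jk}+1/n$ at each $t_h$. Put $\epsilon_J=1/n+2\sum_{j',k'\in J}\epsilon_{j'k'}$. Lemma \ref{la:1} and $|J|\le Km$ give $\EE(\epsilon_J1_{\cE_m})\le C_2^{2m}n^{-1/2}$, where $C_2$ does not depend on $c_0$. Take
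\begin{equation}\label{eq:z}
z=\frac{n^{1/(4m+2)}}{64e^2C_2}.
\end{equation}
Since $n^{1/(4m+2)}\ge e^{1/(6c_0)}$, we have $z\ge2$ for small $c_0$. Lemma \ref{la:2}(b) bounds the error by $C\rho_m+\xi_m$, where $\xi_m=(32e^2z)^{2m}\epsilon_J1_{\cE_m}$ satisfies
\[
\EE\xi_m\le4^{-m}n^{-1/(4m+2)}=4^{-m}m^{3/2}\rho_m.
\]

Off $\cE_m$ the loss is at most $2K$. Combining the cases,
\[
\EE\max_{m_r\le m\le m_*}\frac{\cL(\widehat B^{(m)})}{\rho_m}\le C+\sum_{m\ge1}4^{-m}m^{3/2}+\sum_{m\le m_*}\frac{2K}{n\rho_m}\le C.
\]
This proves the theorem.

By Markov's inequality, with probability at least $1-C/A$ all intervals of order at least $m_r$ contain $b_{jk}$, for all $j,k\in\cI$. The selected order is then at most $m_r$. So $\check b_{jk}$ and $b_{jk}$ both lie in the interval of order $m_r$, which proves the corollary. \qed

\subsection*{Proof of Theorem \ref{tm:2}}

If $r\le m_*$, then $m_r=m$. Otherwise $\rho_{m_r}$ and $\rho_m$ are both of order $(\log n)^{-3/2}$. The upper bound thus follows from Theorem \ref{tm:1}.

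For the lower bound, apply Lemma \ref{la:3} with
\[
\eta=\frac{n^{-1/(4m+2)}}{C_*\sqrt m},\qquad\beta=\frac\eta{2m}=\frac{\rho_m}{2C_*}.
\]
Both models lie in $\cP_m\subset\cP_r$, and $\chi^2(P_+\|P_-)\le1/(4n)$. The $\chi^2$-divergence between the $n$-fold products is then at most $e^{1/4}-1<1$, so their total variation distance is at most $1/2$. This proves the statement about tests. The two values of $b_{12}$ differ by $\beta/2$. Hence the two expected absolute errors of any estimator sum to at least $\beta/4$. \qed

\subsection*{Proof of Theorem \ref{tm:3}}

For the upper bound, use the frequencies and tuning parameters of order $m=r$. Fit to the pair $(1,2)$ the subfamily of $\cR(r,K)$ whose nonzero $c_l$ satisfy $|c_l|\ge\gamma$, and return $F(\infty)$ truncated to $[-K,K]$. The difference $F-\psi_{12}$ lies in $\cR(2r,2K)$ and meets the hypothesis of Lemma \ref{la:2}(c). Its modulus at each $t_h$ is at most $2\epsilon_{12}+1/n$. By Lemma \ref{la:1}, part (c) bounds the risk by $C\gamma^{-2r}n^{-1/2}$, and part (b) with (\ref{eq:z}) bounds it by $Cn^{-1/(4r+2)}$. The event $\cE_r^c$ contributes at most $2K/n$.

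For the lower bound, put $\gamma'=\max(\gamma,n^{-1/(4r+2)})$. Apply Lemma \ref{la:3} with
\[
m=r,\qquad\eta=2r\gamma',\qquad\beta=\tfrac12(2C_*r^{3/2}\gamma')^{-2r}n^{-1/2}.
\]
For large $n$ we have $\eta\le1/(24\sqrt r)$. Also $\beta\le\gamma'=\eta/(2r)$, because $(\gamma')^{2r+1}\ge n^{-1/2}$. Both models lie in $\cP_{r,\gamma}$, and $\chi^2(P_+\|P_-)\le1/(4n)$. As in the previous proof, the minimax risk is at least $\beta/8$. This is of the stated order, since $(\gamma')^{-2r}n^{-1/2}=\min\{\gamma^{-2r}n^{-1/2},n^{-1/(4r+2)}\}$. \qed

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2011)]{CLL2011}
Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

\bibitem[Cai and Low(2011)]{CL2011}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

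\bibitem[\'Cevid et~al.(2020)]{CBM2020}
\'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21(232).

\bibitem[Chandrasekaran et~al.(2012)]{CPW2012}
Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 1935--1967.

\bibitem[D'Amour(2019)]{DAmour2019}
D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.

\bibitem[de~los Campos et~al.(2019)]{dlC2019}
de los Campos, G., Sorensen, D. A. and Toro, M. A. (2019). Imperfect linkage disequilibrium generates phantom epistasis (\& perils of big data). \emph{G3} 9, 1429--1436.

\bibitem[Goyal et~al.(2014)]{GVX2014}
Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. In \emph{Proc. 46th ACM Symposium on Theory of Computing}.

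\bibitem[Heinrich and Kahn(2018)]{HK2018}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.

\bibitem[Jankov\'a and van~de Geer(2015)]{JG2015}
Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9, 1205--1229.

\bibitem[Kong et~al.(2022)]{KYW2022}
Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109, 265--272.

\bibitem[Lewbel(2012)]{Lewbel2012}
Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{J. Bus. Econom. Statist.} 30, 67--80.

\bibitem[Li(1992)]{Li1992}
Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87, 1025--1039.

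\bibitem[Lubinski and Humphreys(1990)]{LH1990}
Lubinski, D. and Humphreys, L. G. (1990). Assessing spurious ``moderator effects''. \emph{Psychol. Bull.} 107, 385--393.

\bibitem[Nava et~al.(2026)]{NBS2026}
Nava, A., B\"uhlmann, P. and Sigrist, F. (2026). Spectrally deconfounded gradient boosting. arXiv:2607.09371.

\bibitem[Schennach and Hu(2013)]{SH2013}
Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.

\bibitem[Tang et~al.(2019)]{TFD2019}
Tang, C. Y., Fang, E. X. and Dong, Y. (2019). High-dimensional interactions detection with sparse principal Hessian matrix. arXiv:1901.07970.

\bibitem[Wang et~al.(2021)]{WJZ2021}
Wang, C., Jiang, B. and Zhu, L. (2021). Penalized interaction estimation for ultrahigh dimensional quadratic regression. \emph{Statist. Sinica} 31, 1549--1570.

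\bibitem[Wu and Yang(2020)]{WY2020}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\bibitem[Ye and Yang(2018)]{YY2019}
Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.

\bibitem[Yeredor(2000)]{Yeredor2000}
Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80, 897--902.

\end{thebibliography}

\end{document}
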